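# SHARP NORM BOUNDS FOR POLYNOMIAL ACCELERATIONS OF THE SYMMETRIZED INEXACT UZAWA METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetrized inexact Uzawa method for symmetric saddle point systems. The top left block, the Schur complement, and their preconditioners are assumed positive definite, and the preconditioner of the top left block must define a convergent iteration. Notay bounded the energy norm of the powers of the iteration matrix $T$. We determine the worst-case norm of $f(T)$ for every real polynomial $f$, by reducing it to systems with two unknowns. The reduction is exact, in a norm equivalent to the energy norm, when the data are a bound $\rho_A$ on the inner convergence factor and an interval containing $\pm\rho_A$ and the real eigenvalues of $T$. When the data are the usual spectral bounds for the two preconditioners, it holds up to a factor that depends only on these bounds, and which we do not compute. This yields the optimal rate for stationary iterations, and two-sided nonasymptotic estimates for the worst case of GMRES.

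**Key words.** saddle point, Uzawa method, block preconditioner, spectral set, nonnormality, GMRES

**AMS subject classifications.** 65F08, 65F10, 47A25

## 1. Introduction

This paper deals with linear systems whose matrix is

$$K=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}.$$

Throughout, $A$ is symmetric positive definite (SPD), $C$ is symmetric nonnegative definite, and $S=C+BA^{-1}B^T$ is SPD. Given SPD approximations $M_A$ of $A$ and $M_S$ of $S$, the *symmetrized inexact Uzawa preconditioner* is

$$P=\begin{pmatrix}I&\\ BM_A^{-1}&I\end{pmatrix}\begin{pmatrix}M_A(2M_A-A)^{-1}M_A&\\&-M_S\end{pmatrix}\begin{pmatrix}I&M_A^{-1}B^T\\&I\end{pmatrix},$$

and its iteration matrix is $T=I-P^{-1}K$. For $0<\rho_A<1$ and $0<\underline\nu\le1\le\overline\nu$, let $\mathcal C$ be the class of all such problems, of any size, for which

$$\rho(I-M_A^{-1}A)\le\rho_A,\qquad \sigma(M_S^{-1}S)\subset[\underline\nu,\overline\nu].$$

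We set $\rho_S=\max(\overline\nu-1,1-\underline\nu)$.

The eigenvalues of $T$ are well understood [9, 13]; in particular, $\rho(T)\le\max(\rho_A,\rho_S)$. Because $T$ is not normal, this does not bound the error after a given number of steps. Norm estimates for Uzawa-type methods were obtained in [3, 4, 16] under additional restrictions. The most general one known to us is due to Notay [10, Theorem 4.2]: if $\rho_S<1$, then

$$\|T^k\|_E\le\xi_0\,\big(\rho_A^2+\rho_S^2-\rho_A^2\rho_S^2\big)^{k/2},\tag{1.1}$$

where $E=\operatorname{diag}(A,S)$ and $\xi_0$ is explicit.

The proof of (1.1) encloses the field of values of a matrix similar to $T$ in a convex region. Combined with Crouzeix's inequality (see [5], and [11] for the constant 2), it also bounds other polynomials in $T$, as needed for Chebyshev or Krylov acceleration. However, the region is in general larger than the set of possible eigenvalues, and the resulting loss can grow exponentially with the degree. The Krylov estimates in [14] do not rely on such a region, but require one diagonal block to be inverted exactly.

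Here we replace (1.1) by an estimate that holds for every real polynomial and is sharp for each of them. We use the norm

$$\|\mathbf u\|_H^2=\|\mathbf u_A+A^{-1}B^T\mathbf u_C\|_A^2+\|\mathbf u_C\|_S^2,$$

where $\mathbf u_A,\mathbf u_C$ are the two blocks of $\mathbf u$. The induced matrix norm is within a factor $(3+\sqrt5)/2$ of $\|\cdot\|_E$. The main result (Theorem 3.3) reads

$$\Phi(f)\le\sup_{\mathcal C}\|f(T)\|_H\le\xi\,\Phi(f).\tag{1.2}$$

Here $\Phi(f)$ is the largest norm of $f(T')$ along an explicit path of $2\times2$ matrices $T'$. The constant $\xi$ depends only on $\rho_A,\underline\nu,\overline\nu$, and thus neither on the dimension nor on the degree of $f$. The condition $\rho_S<1$ is not needed.

For $f(z)=z^k$, the rate in (1.1) is lowered to the optimal value $\max(\rho_A,\rho_S)$. For GMRES, nonnormality costs at most two iterations and a constant factor, compared with the best polynomial on the set of possible eigenvalues.

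We do not compute $\xi$, so (1.1) may remain preferable for small $k$. On the other hand, when the assumption on $M_S$ is expressed through the real eigenvalues of $T$, we obtain an identity and fully explicit bounds (Theorem 3.2).

Section 2 introduces the model problems, section 3 contains the analysis, and section 4 concludes. A lemma from function theory is proved in the appendix.

## 2. Segregated iterations and model problems

One iteration updates $\mathbf u_A$ with $M_A$, then $\mathbf u_C$ with $-M_S$, and then $\mathbf u_A$ again [10, Theorem 2.1]. Put

$$G=S^{-1/2}BA^{-1/2},\qquad R=I-A^{1/2}M_A^{-1}A^{1/2},\qquad N=S^{1/2}M_S^{-1}S^{1/2},$$

so that $\|G\|\le1$, $\|R\|\le\rho_A$, and $\sigma(N)\subset[\underline\nu,\overline\nu]$. We describe an error $\mathbf u$ by

$$\mathbf p=S^{1/2}\mathbf u_C,\qquad \mathbf w=A^{1/2}\mathbf u_A+G^T\mathbf p .$$

Then $\|\mathbf u\|_H$ is the Euclidean norm of $(\mathbf w,\mathbf p)$. The stated equivalence with $\|\cdot\|_E$ holds because $\left(\begin{smallmatrix}I&\pm G^T\\&I\end{smallmatrix}\right)$ has norm at most $(1+\sqrt5)/2$.

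The first and last substeps replace $\mathbf w$ by $R\mathbf w$. The middle one adds $\mathbf q=N(G\mathbf w-\mathbf p)$ to $\mathbf p$ and $G^T\mathbf q$ to $\mathbf w$. Hence $\|f(T)\|_H=\|f(\widehat T)\|$, where

$$\widehat T=UVU,\qquad U=\begin{pmatrix}R&\\&I\end{pmatrix},\qquad V=I+\begin{pmatrix}G^T\\ I\end{pmatrix}N\begin{pmatrix}G&-I\end{pmatrix}.\tag{2.1}$$

Block elimination gives

$$Y:=(I-\widehat T)^{-1}=\begin{pmatrix}Q&-QRG^T\\ GRQ&N^{-1}-G(Q-I)G^T\end{pmatrix},\qquad Q=(I-R^2)^{-1}.\tag{2.2}$$

The eigenvalues of $Q$ lie in $[1,\beta]$, with $\beta=(1-\rho_A^2)^{-1}$.

For the scalar blocks $A=1$, $B=\sqrt\theta$, $C=1-\theta$, $M_A^{-1}=1-\sqrt x$, $M_S^{-1}=\nu$, the matrix $\widehat T$ becomes

$$T(x,\nu,\theta)=\begin{pmatrix}x(1+\theta\nu)&-\nu\sqrt{x\theta}\\ \nu\sqrt{x\theta}&1-\nu\end{pmatrix}.$$

We use three families of these matrices, all arising from problems in $\mathcal C$:

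$$\begin{aligned}\mathcal M_1&=\{T(\rho_A^2,\nu,1):\ \underline\nu\le\nu\le\overline\nu\},\\ \mathcal M_2&=\{T(\rho_A^2,\underline\nu,\theta):\ 0\le\theta\le1\},\\ \mathcal M_3&=\{T(x,\overline\nu,1):\ 0\le x\le\rho_A^2\}.\end{aligned}$$

Their union $\mathcal M$ is a path, and the quantity in (1.2) is

$$\Phi(f)=\max_{T'\in\mathcal M}\|f(T')\|.$$

If $T'$ is a $2\times2$ matrix with eigenvalues $z,z'$, then

$$g(T')=g(z)I+g[z,z']\,(T'-zI),\tag{2.3}$$

where $g[z,z']$ denotes the divided difference.

We work with two coordinates on the Riemann sphere: $z$, associated with $\widehat T$, and $s=1/(1-z)$, associated with $Y$. Their imaginary parts have the same sign. Sets and functions keep their names in both coordinates. Define three disks and an interval as follows.

| Set | In terms of $z$ | In terms of $s$ |
|---|---|---|
| $D_1$ | $\lvert z\rvert\le\rho_A$ | $\lvert s\rvert^2\le\beta(2\Re s-1)$ |
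| $D_2$ | $\lvert 1-z\rvert^2\ge\underline\nu(1-\rho_A^2)$ | $\lvert s\rvert^2\le\beta/\underline\nu$ |
| $D_3$ | $\lvert 1-z\rvert^2\le\overline\nu(1-\lvert z\rvert^2)$ | $2\Re s\ge1+1/\overline\nu$ |
| $\mathcal I$ | $[1-\overline\nu,\ \max(\rho_A^2,1-\underline\nu)]$ | $[1/\overline\nu,\ \max(\beta,1/\underline\nu)]$ |

Further, let

$$\Delta=D_1\cap D_2\cap D_3,\qquad \Omega=\Delta\cup\mathcal I,\qquad \|f\|_\Omega=\max_\Omega|f|.$$

In the $s$-plane, $\Delta$ is convex, and its interior contains the real numbers slightly above 1. We write $\Delta\cap\mathbb R=[e_-,e_+]$.

Let $D$ be a disk symmetric about the real axis. The *partner* of a point is its image under the Möbius involution that fixes the two real points of $\partial D$. If $D$ has center $a$ and radius $\varrho$, the partner of $\zeta$ is $a+\varrho^2/(\zeta-a)$. On $\partial D$, it is $\bar\zeta$.

By (2.2), with $b=1/(1-x)$, the eigenvalues of $T(x,\nu,\theta)$ have coordinates $s_1,s_2$ satisfying

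$$s_1s_2=b/\nu,\qquad s_1+s_2=1/\nu+b-\theta(b-1).$$

Along the three families we thus have, respectively,

$$s_1s_2=\beta(s_1+s_2-1),\qquad s_1s_2=\beta/\underline\nu,\qquad s_1+s_2=1+1/\overline\nu .$$

That is, in the $j$th family the eigenvalues are partners with respect to $D_j$. The free parameter is, respectively,

$$\nu=\frac{\beta}{s_1s_2},\qquad \theta=\frac{\beta+1/\underline\nu-s_1-s_2}{\beta-1},\qquad b=\overline\nu\,s_1s_2 .\tag{2.4}$$

Now let $s_1$ run over $\partial D_j\cup(\mathcal I\setminus D_j)$, and let $s_2$ be its partner. Then (2.4) gives $\nu>0$, $\theta\ge0$, or $b\in[1,\infty]$, where $b=\infty$ means $x=1$. This defines a compact family $\mathcal G_j$ of real matrices of the same form as those in $\mathcal M_j$. Its members need not come from problems in $\mathcal C$.

**LEMMA 2.1.** (a) *A member of $\mathcal G_j$ with conjugate (possibly equal) eigenvalues belongs to $\mathcal M_j$ if and only if they lie in $\Delta$. If they are interior to the two other disks, all nearby members of $\mathcal G_j$ also belong to $\mathcal M_j$.*

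(b) *Every polynomial $f$ satisfies $\|f\|_\Omega\le\Phi(f)$.*

*Proof.* (a) Let the eigenvalues be $s,\bar s\in\partial D_j$. For $j=1$ we have $1/\nu=|s|^2/\beta=2\Re s-1$, so $\nu\in[\underline\nu,\overline\nu]$ means $s\in D_2\cap D_3$. For $j=2,3$, the conditions $\theta\le1$ and $b\le\beta$ both mean $s\in D_1$. Membership in the remaining disk then follows from $\underline\nu\le\overline\nu$. Interior points give strict inequalities, which persist nearby.

(b) By (a), each point of $\partial\Delta$ is an eigenvalue of a member of $\mathcal M$. The endpoints of $\mathcal I$ are eigenvalues of the ends $T(0,\overline\nu,1)$ and $T(\rho_A^2,\underline\nu,0)$ of the path, whereas $T(\rho_A^2,1,1)\in\mathcal M$ has nonreal eigenvalues. Starting from either end, the eigenvalues stay real until they meet, which by (a) happens in $\Delta$. They therefore sweep $\mathcal I\setminus\Delta$. The maximum principle concludes the proof. □

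## 3. Convergence analysis

### 3.1. Functions of a class of saddle point matrices

Both $\widehat T$ and $Y$ have the form

$$Z=\begin{pmatrix}Z_{11}&Z_{12}\\-Z_{12}^T&Z_{22}\end{pmatrix},\qquad Z_{11}=Z_{11}^T,\quad Z_{22}=Z_{22}^T,\tag{3.1}$$

for either ordering of the blocks. Equivalently, $JZ$ is symmetric for $J=\operatorname{diag}(I,-I)$, a type of structure already exploited in [3, 10, 16]. The top left block of $(\zeta I-Z)^{-1}$ is the inverse of

$$\Sigma(\zeta)=\zeta I-Z_{11}+Z_{12}(\zeta I-Z_{22})^{-1}Z_{12}^T .$$

Our main tool is an analogue of von Neumann's inequality, in which boundary points are replaced by $2\times2$ matrices. The quadratic numerical range [15] uses $2\times2$ matrices to locate eigenvalues; here they control norms. The integral formula in the proof is a variant of Robertson's representation of typically real functions [12]. We call a function $g$ *real* if $g(\bar\zeta)=\overline{g(\zeta)}$.

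**THEOREM 3.1.** *Let $Z$ be a real matrix of the form (3.1). Let $D$ be the closed disk with real center $a$ and radius $\varrho>0$, and let $\mathcal I$ be a compact real interval. Assume that $D\cup\mathcal I$ contains the real eigenvalues of $Z$ and a real number $d$ such that*

$$\Im\Big(\frac{\zeta-d}{\zeta-a}\,\mathbf q^*\Sigma(\zeta)\mathbf q\Big)>0\qquad\text{whenever }\ \|\mathbf q\|=1,\ \ \Im\zeta>0,\ \ \zeta\notin D.\tag{3.2}$$

*For each $\zeta\in\partial D\cup(\mathcal I\setminus D)$, let a real $2\times2$ matrix be given whose bottom right entry is $d$ and whose eigenvalues are $\zeta$ and its partner. Denote by $\mathcal Z$ the set of these matrices.*

*Then $\sigma(Z)\subset D\cup\mathcal I$, and every real function $g$ holomorphic near $D\cup\mathcal I$ satisfies*

$$\|g(Z)\|\le\sup_{Z'\in\mathcal Z}\|g(Z')\|.$$

*Proof.* By (3.2) and conjugation, $\Sigma(\zeta)$ is nonsingular for nonreal $\zeta\notin D$. This gives the spectral inclusion.

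Fix a real unit vector $\mathbf v$, and set $\varphi(\zeta)=\mathbf v^T[(\zeta I-Z)^{-1}]_{11}\mathbf v$. The map $w(\zeta)=\zeta+\varrho^2/(\zeta-a)$ sends $\{\Im\zeta>0\}\setminus D$ conformally onto the upper half plane. Regard

$$\psi=\frac{\zeta-a}{\zeta-d}\,\varphi(\zeta)=\mathbf v^T\Big(\frac{\zeta-d}{\zeta-a}\Sigma(\zeta)\Big)^{-1}\mathbf v$$

as a function of $w$. By (3.2), $\Im\psi<0$; moreover, $w\psi\to1$ as $w\to\infty$. By Nevanlinna's theorem [1, Chapter 3], a holomorphic function on the upper half plane with these two properties equals $\int(w-t)^{-1}d\mu(t)$ for a probability measure $\mu$ on $\mathbb R$.

At real points $\zeta\notin D\cup\mathcal I$, the function $\psi$ is holomorphic and real. By Stieltjes inversion, $\mu$ is therefore carried by $w(\partial D\cup(\mathcal I\setminus D))$. For $t$ in this set, some $Z_t\in\mathcal Z$ has characteristic polynomial $(\zeta-a)(w(\zeta)-t)$. Thus, outside $D\cup\mathcal I$,

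$$\varphi(\zeta)=\int\frac{(\zeta-d)\,d\mu(t)}{(\zeta-a)(w(\zeta)-t)}=\int[(\zeta I-Z_t)^{-1}]_{11}\,d\mu(t).$$

Cauchy's formula now yields, for every $h$ holomorphic near $D\cup\mathcal I$,

$$\mathbf v^T[h(Z)]_{11}\mathbf v=\int[h(Z_t)]_{11}\,d\mu(t).\tag{3.3}$$

We next pass from one block to the whole matrix. By homogeneity, it suffices to assume $\|g(Z')\|\le1$ on $\mathcal Z$ and to prove $\|X\|\le1$ for $X=g(Z)$. Note that $X$ has the form (3.1), and that $|g|\le1$ on $D\cup\mathcal I$ by the maximum principle.

Let $-1<\tau<1$. If $F$ is a real contraction and $\mathbf x=(I-\tau F)\mathbf y$, then

$$2\,\mathbf x^T\mathbf y-\|\mathbf x\|^2=\|\mathbf y\|^2-\tau^2\|F\mathbf y\|^2\ge0 .$$

Hence the diagonal entries of $(I-\tau F)^{-1}$ are at least $1/2$. Applying (3.3) to $h=(1-\tau g)^{-1}$, we get

$$[(I-\tau X)^{-1}]_{11}\succeq\tfrac12I .\tag{3.4}$$

The determinant of this block is $\det(I-\tau X_{22})/\det(I-\tau X)$. So $I-\tau X_{22}$ is nonsingular for all $\tau\in(-1,1)$, and therefore SPD. Inverting (3.4) gives

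$$I-\tau X_{11}+\tau^2X_{12}(I-\tau X_{22})^{-1}X_{12}^T\preceq2I .$$

This says that the Schur complement of the bottom right block in

$$I+\tau JX=\begin{pmatrix}I+\tau X_{11}&\tau X_{12}\\ \tau X_{12}^T&I-\tau X_{22}\end{pmatrix}$$

is nonnegative definite. Hence $I+\tau JX\succeq0$ for all $\tau\in(-1,1)$. Since $JX$ is symmetric, $\|X\|=\|JX\|\le1$. □

### 3.2. Symmetrized inexact Uzawa preconditioner

Take $Z=Y$, with the block of $\mathbf p$ placed first. By (2.2),

$$\Sigma(s)=s(I-GG^T)+s(s-1)\,G(sI-Q)^{-1}G^T-N^{-1}.$$

Let $\mathbf q$ be a unit vector and $1/\nu=\mathbf q^*N^{-1}\mathbf q$. Expanding $G^T\mathbf q$ in eigenvectors of $Q$ shows that $\mathbf q^*\Sigma(s)\mathbf q$ is a convex combination of the numbers

$$\sigma_b(s)=\frac{s(s-1)}{s-b}-\frac1\nu,\qquad 1\le b\le\beta,\tag{3.5}$$

the first term of $\Sigma(s)$ corresponding to $b=1$.

For a problem in $\mathcal C$, these numbers are positive when $s>\max(\beta,1/\underline\nu)$. They are negative when $s<1/\overline\nu$, since then $0<(s-1)/(s-b)\le1$. Hence the real eigenvalues of $T$ lie in the interval $\mathcal I$ of section 2.

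**THEOREM 3.2** (exact worst case). *Let $0<\rho_A\le\ell_+<1$ and $\ell_-\le-\rho_A$. Consider all problems with $M_A,M_S$ SPD such that $\rho(I-M_A^{-1}A)\le\rho_A$ and the real eigenvalues of $T$ lie in $[\ell_-,\ell_+]$. Put*

$$\omega(z)=\frac{1+\rho_A^2-z-\rho_A^2/z}{1-\rho_A^2}.$$

*For every real polynomial $f$, the maximum of $\|f(T)\|_H$ over these problems equals*

$$\max_{\omega(\ell_+)\le\nu\le\omega(\ell_-)}\ \left\|f\begin{pmatrix}\rho_A^2(1+\nu)&-\rho_A\nu\\ \rho_A\nu&1-\nu\end{pmatrix}\right\|.\tag{3.6}$$

*Moreover, with $L=\max(-\ell_-,\ell_+)$ and $\eta=2\rho_A(1+L)/(1-\rho_A)$,*

$$\|T^k\|_H\le L^k+\eta\,kL^{k-1},\tag{3.7}$$

$$\|(T^2-\rho_A^2I)f(T)\|_H\le2L(L+\eta)\max_{D_1\cup[\ell_-,\ell_+]}|f|.\tag{3.8}$$

*Proof.* In the $s$-plane, $D_1$ has center $\beta$. We take $a=d=\beta$ in Theorem 3.1. From (3.5),

$$\Im\sigma_b(s)=\Im s\ \frac{|s|^2-b(2\Re s-1)}{|s-b|^2}.$$

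For nonreal $s\notin D_1$, the numerator is positive at $b=0$ and at $b=\beta$, hence in between. This proves (3.2), whatever the SPD matrix $N$.

The matrix in (3.6) is $T'=T(\rho_A^2,\nu,1)$. Its eigenvalues are the solutions $z$ and $z'=\rho_A^2/z$ of $\omega(z)=\nu$. By (2.2), the diagonal entry of $(I-T')^{-1}$ associated with $\mathbf w$ is $\beta$. As $z$ runs over $\partial D_1\cup([\ell_-,\ell_+]\setminus D_1)$, the value $\omega(z)$ covers exactly $[\omega(\ell_+),\omega(\ell_-)]\subset(0,\infty)$.

Theorem 3.1, applied to $g(s)=f(1-1/s)$, thus shows that (3.6) is an upper bound. It is attained because each $T'$ comes from one of the problems considered.

Finally, the off-diagonal entry of a triangular Schur form of $T'$ has squared modulus at most

$$\|T'\|_F^2-\operatorname{tr}(T'^2)=4\rho_A^2\nu^2 .$$

Since $\nu\le\omega(-L)\le(1+L)/(1-\rho_A)$, every polynomial $g$ satisfies

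$$\|g(T')\|\le\max(|g(z)|,|g(z')|)+\eta\,|g[z,z']|.$$

Taking $g=z^k$ gives (3.7). Taking $g=(z^2-\rho_A^2)f$, for which $g[z,z']=zf(z)+z'f(z')$, gives (3.8). □

Theorem 3.2 covers $\mathcal C$ if we take $\ell_-=\min(-\rho_A,1-\overline\nu)$ and $\ell_+=\max(\rho_A,1-\underline\nu)$. Then $L=\max(\rho_A,\rho_S)$, so (3.7) is an explicit bound with the optimal rate, at the price of a factor linear in $k$. However, the maximizer in (3.6) may lie outside $\mathcal C$. A sharp result for this class requires all three disks.

**THEOREM 3.3** (worst case for given spectral bounds). *Let $0<\rho_A<1$ and $0<\underline\nu\le1\le\overline\nu$. There exists $\xi$, depending only on these three numbers, such that every real polynomial $f$ satisfies*

$$\Phi(f)\le\sup_{\mathcal C}\|f(T)\|_H\le\xi\,\Phi(f).$$

*Proof.* The lower bound holds because the members of $\mathcal M$ come from problems in $\mathcal C$. Below, $c$ denotes various constants depending only on $\rho_A,\underline\nu,\overline\nu$.

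*Step 1: one inequality for each disk.* We claim that, for $j=1,2,3$, we have $\sigma(T)\subset D_j\cup\mathcal I$ and

$$\|g(T)\|_H\le\max_{T'\in\mathcal G_j}\|g(T')\|\tag{3.9}$$

for all real $g$ holomorphic near $D_j\cup\mathcal I$. By Theorem 3.1, it suffices to verify (3.2), with $d$ equal to the diagonal entry that is constant along the family. This was done above for $j=1$.

For $j=2$, take again $Z=Y$, now with $a=0$ and $d=\beta$. For $\Im s>0$ and $|s|^2>\beta/\underline\nu$,

$$\Im\Big(\frac{s-\beta}{s}\,\sigma_b(s)\Big)=\Im s\,\Big(1+\frac{(\beta-b)(b-1)}{|s-b|^2}-\frac{\beta}{\nu|s|^2}\Big)>0 .$$

For $j=3$, take $Z=\widehat T$, with the block of $\mathbf w$ first, and $d=1-\overline\nu$. In the $z$-plane, $D_3$ has center $a=1/(1+\overline\nu)$ and radius $\varrho=\overline\nu/(1+\overline\nu)$. By (2.1),

$$\Sigma(z)=zI-R(I-G^TG)R-RG^T\big(I+N-N^2((z-1)I+N)^{-1}\big)GR .$$

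For a unit vector $\mathbf q$, it follows that $\mathbf q^*\Sigma(z)\mathbf q=z-\sum_i\alpha_ih_{\nu_i}$ with $\alpha_i\ge0$ and $0\le\nu_i\le\overline\nu$. Here $h_0=1$ and, for $\nu>0$,

$$h_\nu=\frac{(1+\nu)z-1}{z-1+\nu}=\frac{s-1-1/\nu}{s-1/\nu}.$$

The multiplier $(z-d)/(z-a)$ equals $(1+\overline\nu)/h_{\overline\nu}$. Let $\Im z>0$ and $z\notin D_3$. Then

$$z\,\frac{z-d}{z-a}=z+a-d+\frac{\varrho^2}{z-a}$$

has positive imaginary part. So it is enough to show that $\Im(h_\nu/h_{\overline\nu})\le0$ for $0\le\nu\le\overline\nu$.

The argument of $h_\nu$ is the angle under which the segment $[1/\nu,1+1/\nu]$ is seen from $s$. Since $\Re s<(1+1/\overline\nu)/2$, the midpoint of this segment lies to the right of $s$, and the angle decreases as the segment moves further right. Hence $0\le\arg h_\nu\le\arg h_{\overline\nu}<\pi$. This proves the claim, and in particular $\sigma(T)\subset\Omega$.

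*Step 2: splitting of $f$.* Let $\mathcal J$ be the set of indices $j$ such that $\partial D_j$ contains an arc of $\partial\Delta$. Write $f=\sum_{j\in\mathcal J}f_j$ as in Lemma A.1. By (3.9), it remains to prove

$$\|f_j(T')\|\le c\,\Phi(f)\qquad(j\in\mathcal J,\ T'\in\mathcal G_j).\tag{3.10}$$

Recall that $\|f\|_\Omega\le\Phi(f)$.

The eigenvalues $z,z'$ of $T'$ coincide only at the two real points of $\partial D_j$. Fix small neighborhoods of these points, independently of $f$. Unless $z$ and $z'$ lie in the same neighborhood, $|z-z'|$ is bounded below by compactness. Then (3.10) follows from (2.3) and Lemma A.1(a).

Suppose now that $z,z'$ are close to a real point $e\in\partial D_j$. By Lemma A.1(b), Cauchy's estimate, and (2.3),

$$\|f_j(T')\|\le c\|f\|_\Omega\ \text{ if }e\notin\Delta,\qquad \|f_j(T')-f(T')\|\le c\|f\|_\Omega\ \text{ if }e\in\Delta .$$

If $e\in\Delta$ is interior to the two other disks, Lemma 2.1(a) gives $T'\in\mathcal M_j$. Hence $\|f(T')\|\le\Phi(f)$, and (3.10) holds.

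*Step 3: tangent circles.* The remaining case is that $e\in\{e_-,e_+\}$ lies on two circles. The table in section 2 shows that $e_-$ is interior to $D_2$ and $e_+$ is interior to $D_3$. So the two disks are $D_1$ and some $D_i$ with $i\in\{2,3\}$. They are tangent at $e$, and $D_1\subsetneq D_i$. Thus $i\notin\mathcal J$, $j=1$, and $\Delta$ coincides with $D_1$ near $e$.

If $z,z'$ are conjugate, Lemma 2.1(a) again gives $T'\in\mathcal M_1$. Otherwise we may take $z\in\mathcal I\setminus D_1$. Let $T''\in\mathcal G_i$ have the eigenvalue $z$, and call its other eigenvalue $z''$.

The member of $\mathcal G_i$ with double eigenvalue $e$ has $\theta=1$ and $x=\rho_A^2$. By (2.4), passing to distinct real eigenvalues decreases the free parameter. Therefore $T''\in\mathcal M_i$, and its off-diagonal entries are bounded away from zero. The off-diagonal entries of (2.3) give

$$|f[z,z'']|\le c\,\Phi(f).$$

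Both $z'$ and $z''$ equal $2e-z+O(|z-e|^2)$, and the disk with center $z'$ and radius $|z-e|/2$ lies in $\Delta$. Cauchy's estimate gives $|f(z')-f(z'')|\le c\,|z-e|\,\|f\|_\Omega$. Hence $|f[z,z']|\le c\,\Phi(f)$. By (2.3), $\|f(T')\|\le c\,\Phi(f)$, which completes the proof of (3.10). □

Eigenvalue inclusions of the type $\sigma(T)\subset\Omega$ go back to [9, 13], and we claim no novelty for this by-product. The contribution is the norm estimate. Since $\Phi(f)$ is attained in $\mathcal C$, no bound valid on this class, whether or not it is based on a field of values, can improve on Theorem 3.3 by more than the factor $\xi$, for any real polynomial.

### 3.3. Stationary iterations and Krylov subspace acceleration

Let $\Pi_k$ be the set of real polynomials of degree at most $k$ with $f(1)=1$. Define

$$\varepsilon_k=\min_{f\in\Pi_k}\|f\|_\Omega,\qquad \gamma_k=\sup_{\mathcal C}\ \sup_{\mathbf v\ne0}\ \min_{f\in\Pi_k}\frac{\|f(T)\mathbf v\|_H}{\|\mathbf v\|_H}.$$

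Thus $\gamma_k$ is the worst residual reduction after $k$ steps of left preconditioned GMRES in the inner product associated with $\|\cdot\|_H$.

**COROLLARY 3.4.** *Under the assumptions of Theorem 3.3, let $\rho=\max(\rho_A,\rho_S)$. There exists $\xi'$, depending only on $\rho_A,\underline\nu,\overline\nu$, such that*

$$\rho^k\le\sup_{\mathcal C}\|T^k\|_E\le\xi'\rho^k\qquad(k\ge1),\tag{3.11}$$

$$\varepsilon_k\le\gamma_k\le\xi'\,\varepsilon_{k-2}\qquad(k\ge2).\tag{3.12}$$

*Moreover, with $e_\pm$ taken in the $z$-plane, every problem in $\mathcal C$ and every real polynomial $f$ satisfy*

$$\|(T-e_-I)(T-e_+I)f(T)\|_H\le\xi'\,\|f\|_\Omega.\tag{3.13}$$

*Proof.* We have $\max_\Omega|z|=\rho$. This value is attained at an endpoint of $\mathcal I$ or at the eigenvalues of $T(\rho_A^2,1,1)$, which gives the lower bound in (3.11).

No member of $\mathcal M$ has a double eigenvalue of modulus $\rho$. Indeed, its determinant is $x(1-\nu+\nu\theta)\le\rho_A^2$, so this would force $\rho=\rho_A$, $x=\rho_A^2$, $\theta=1$, and $\nu=\omega(\pm\rho_A)$. But then

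$$\rho_S\ge|1-\nu|=\frac{2\rho_A}{1\pm\rho_A}>\rho,$$

a contradiction. By compactness, there is $\rho'<\rho$ such that the members of $\mathcal M$ with spectral radius above $\rho'$ have uniformly separated eigenvalues. For the other members, the divided difference of $z^k$ is at most $k\rho'^{\,k-1}\le c\rho^k$. So (2.3) gives $\Phi(z^k)\le c\rho^k$, and (3.11) follows.

Next, let $h(z)=(z-e_-)(z-e_+)$. By Lemma 2.1(a), double eigenvalues of members of $\mathcal M$ occur only at $e_\pm$. Near such a point, $z'=2e_\pm-z+O(|z-e_\pm|^2)$. Hence $|h(z)|+|h(z')|\le c|z-z'|$ throughout $\mathcal M$, and (2.3) gives $\Phi(hf)\le c\|f\|_\Omega$. This proves (3.13). Since $h(1)\neq0$, it also proves the upper bound in (3.12).

For the lower bound we use a standard minimax argument (compare [7]). The function $\Phi^2$ is the maximum of the convex quadratics $f\mapsto\|f(T')\mathbf v\|^2$ over the compact set $T'\in\mathcal M$, $\|\mathbf v\|=1$. At a minimizer $f_*\in\Pi_k$, some finite convex combination of the active quadratics has zero gradient on $\Pi_k$. Writing it as $\sum_i\alpha_i\|f(T_i)\mathbf v_i\|^2$, its minimum is $\Phi(f_*)^2\ge\varepsilon_k^2$. The direct sum of the corresponding model problems belongs to $\mathcal C$, and the vector with components $\sqrt{\alpha_i}\,\mathbf v_i$ shows that $\gamma_k\ge\varepsilon_k$. □

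The rate in (3.11) is the spectral radius bound of [9]. It is strictly smaller than the rate in (1.1) whenever $0<\rho_S<1$. Up to constants, (3.12) carries over to any inner product uniformly equivalent to the one used here, such as that of $E$ or of $\operatorname{diag}(M_A,M_S)$.

### 3.4. Inexact Uzawa and block triangular preconditioners

These methods omit the last or the first substep. We relate them to the symmetrized method as in [10, Theorem 2.2].

**COROLLARY 3.5.** *Let $T_\triangle$ be the iteration matrix of either of the preconditioners*

$$\begin{pmatrix}M_A&\\ B&-M_S\end{pmatrix},\qquad\begin{pmatrix}M_A&B^T\\&-M_S\end{pmatrix},$$

*where $M_A,M_S$ are SPD, $\sigma(M_A^{-1}A)\subset[1-\rho_A^2,1]$, and $\sigma(M_S^{-1}S)\subset[\underline\nu,\overline\nu]$. With the parameters and the constant of Theorem 3.3, every real polynomial $f$ satisfies*

$$\|T_\triangle f(T_\triangle)\|_H\le(1+2\overline\nu)\,\xi\,\Phi(f).$$

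*Proof.* In (2.1), take $R=(I-A^{1/2}M_A^{-1}A^{1/2})^{1/2}$. Then $\|R\|\le\rho_A$, so $\widehat T$ comes from a problem in $\mathcal C$. In the coordinates $(\mathbf w,\mathbf p)$, the matrix $T_\triangle$ is $VU^2$ or $U^2V$. Hence $T_\triangle f(T_\triangle)$ is $VUf(\widehat T)U$ or $Uf(\widehat T)UV$. Finally, $\|U\|\le1$ and $\|V\|\le1+2\overline\nu$. □

## 4. Conclusions

For the symmetrized inexact Uzawa method with SPD preconditioners and $\rho_A<1$, the worst effects of nonnormality are already present in systems with two unknowns. This holds for every real polynomial: exactly in the setting of Theorem 3.2, and up to a constant in that of Theorem 3.3. Acceleration polynomials can therefore be designed and assessed on a one-parameter family of $2\times2$ matrices.

We have not determined how $\xi$ depends on the spectral bounds, and we do not know whether it can be chosen independently of them. The inexact block factorization preconditioner of [10, section 4.3] has not been treated.

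## Appendix A. Separation of singularities

Splitting a bounded analytic function by means of exterior cuts is a technique of Havin, Nersessian, and Ortega-Cerdà [8]. It was applied to intersections of spectral sets in [6]; see also [2] for disks. We give a proof because we also need the local property (b).

**LEMMA A.1.** *Let $\mathcal J$ be the set of indices $j$ such that $\partial D_j$ contains an arc of $\partial\Delta$. There exist $c,\delta>0$, depending only on $\rho_A,\underline\nu,\overline\nu$, with the following property. Every real polynomial $f(z)$ equals $\sum_{j\in\mathcal J}f_j$ near $\Omega$, where each $f_j$ is real and holomorphic near $D_j\cup\mathcal I$, and:*

(a) *$|f_j|\le c\|f\|_\Omega$ on $D_j\cup\mathcal I$;*

(b) *for each real point $e\in\partial D_j$, the function $f_j$ (if $e\notin\Delta$) or $f_j-f$ (if $e\in\Delta$) is holomorphic and bounded by $c\|f\|_\Omega$ on $|z-e|<\delta$.*

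*Proof.* We work in the $s$-plane, where the sets $D_j$ are convex and $f$ is holomorphic except at $0\notin\Omega$. If $\Delta=D_1$, take $f_1=f$. Otherwise $\partial\Delta$ consists of finitely many maximal arcs. By symmetry, their endpoints, which we call corners, are not real.

Fix a real interior point $o$ of $\Delta$. Let $\Delta'$ and $D_j'$ be the images of $\Delta$ and $D_j$ under the dilation with center $o$ and ratio $1+\epsilon$. Choose $\epsilon>0$ so small that $0\notin\Delta'$ and $|f|\le2\|f\|_\Omega$ on $\Delta'$. All constants below are uniform for small $\epsilon$.

For a corner $v$ of $\Delta'$, define

$$g_v(s)=\frac1{2\pi i}\int_o^vf(\zeta)\Big(\frac1{\zeta-s}+\frac1{2v-\zeta-s}\Big)d\zeta .$$

This function is holomorphic on the sphere outside the segment $[o,2v-o]$, whose only real point is $o$.

Put $\zeta=v+\tau(o-v)$ and $s=v+y(o-v)$. On any set of points $s$ where

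$$|\tau\pm y|\ge\kappa(\tau+|y|)\qquad(0\le\tau\le1)\tag{A.1}$$

for some $\kappa>0$, we have

$$|g_v(s)|\le\frac{2\|f\|_\Omega}{\pi}\int_0^1\frac{|y|\,d\tau}{|\tau^2-y^2|}\le\frac{2\|f\|_\Omega}{\pi\kappa^2}.\tag{A.2}$$

Condition (A.1) holds on any set at positive distance from the segment. It also holds on $\partial D_j'$ when $v\in\partial D_j'$, because the segment meets this curve only at $v$, and transversally.

Let $\Gamma\subset\partial D_j'$ be a maximal arc of $\partial\Delta'$, running counterclockwise from $v$ to $v'$. Let $\chi_\Gamma$ be the indicator function of the sector with vertex $o$ spanned by $\Gamma$. We truncate all sectors at a fixed radius, large enough for their union to contain a neighborhood of $\Delta'\cup\mathcal I$. Set

$$f_\Gamma=\chi_\Gamma f-g_v+g_{v'},\qquad f_j=\sum_{\Gamma\subset\partial D_j'}f_\Gamma .\tag{A.3}$$

The functions $f_j$ are real by symmetry. Their sum is $f$ near $\Omega$, since the terms $g_v$ cancel.

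The part of the sector lying in $D_j'$ is the region bounded by $[o,v]$, $\Gamma$, and $[v',o]$. By Cauchy's formula for this region, in the interior of $D_j'$ we have

$$2\pi i\,f_\Gamma(s)=\int_\Gamma\frac{f(\zeta)\,d\zeta}{\zeta-s}-\int_o^v\frac{f(\zeta)\,d\zeta}{2v-\zeta-s}+\int_o^{v'}\frac{f(\zeta)\,d\zeta}{2v'-\zeta-s}.$$

Thus $f_\Gamma$ extends holomorphically to this interior, with at most logarithmic growth at $v$ and $v'$. By (A.3), it is also holomorphic near the other points of $\partial D_j'$, near $s=\infty$, and near $\mathcal I\setminus D_j$.

By (A.2) and (A.3), $|f_\Gamma|\le c\|f\|_\Omega$ on $\partial D_j'\setminus\{v,v'\}$ and on $\mathcal I\setminus D_j$. The Phragmén–Lindelöf principle extends this bound to the interior of $D_j'$, which proves (a).

Finally, let $e$ be a real point of $\partial D_j$, including $s=\infty$ when $j=3$. On a fixed neighborhood of $e$, all $g_v$ are holomorphic and satisfy (A.2), and $\sum_{\Gamma\subset\partial D_j'}\chi_\Gamma$ is constant. If $e\notin\Delta$, this constant is 0. If $e\in\Delta$, the arc of $\partial\Delta$ through $e$ lies on $\partial D_j$, because the larger of two nested tangent disks has its index outside $\mathcal J$. The constant is then 1. This proves (b). □
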